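\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\x{\boldsymbol{x}}
\newcommand\y{\boldsymbol{y}}
\newcommand\g{\boldsymbol{g}}
\newcommand\e{\boldsymbol{e}}
\newcommand\uu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\dd{\boldsymbol{d}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\zero{\boldsymbol{0}}
\newcommand\hx{\widehat{\x}}
\newcommand\hy{\widehat{\y}}
\newcommand\tv{\widetilde{\vv}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\opnorm[1]{\norm{#1}_{\mathrm{op}}}

\title{Fresh Samples for Robust Gradient Descent:\\ Two Batches Suffice, but Efficient Learners Need One per Iteration}
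\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust gradient descent replaces each population gradient by a robust mean estimate, and its dimension-free analyses draw a fresh batch of data at every iteration. We determine how many batches are needed when an adversary inspects each batch and replaces an $\eps$ fraction of it. Statistically, two batches suffice. For any smooth, possibly non-convex risk whose gradient covariance has bounded trace and operator norm at most $\sigma^2$, two batches of dimension-free size yield a point with gradient norm $O(\sigma\sqrt{\eps})$. Computationally, the answer is the number of iterations. Reaching gradient norm $\gamma$ on a $\beta$-smooth risk with initial gap $\Delta$ takes $\Omega(\beta\Delta/\gamma^2)$ batches, unless the learner uses a sample nearly as large as the ambient dimension or a number of gradient evaluations exponential in the effective rank of the noise. Under the same proviso, a strongly convex risk with condition number $\kappa$ takes $\Omega(\sqrt{\kappa})$ batches for each halving of the error. The lower bounds hold for all randomised first-order methods, with unrestricted reuse of samples and no hardness assumption. They come from a general reduction under which a contaminated batch is worth a single gradient step.
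\end{abstract}

\section{Introduction}

Efficient robust mean estimation gives a general recipe for robust learning. The gradient of a population risk is the mean of the gradients of the losses, so one can estimate it robustly and descend. This method, robust gradient descent \citep{CSX,HI,PSBR}, asks only for a smooth population risk and a bound on the covariance of the gradients. It inherits the guarantees of mean estimation. The error caused by contamination depends on the operator norm of that covariance, and the sample size depends on its effective rank.

A mean estimator is only guaranteed to be accurate at a point chosen independently of the data, so the analysis takes a new batch at every step. When the outliers are i.i.d., this amounts to splitting one data set. When the adversary inspects the data, it is an assumption about the world, because each batch must be corrupted before the next one is drawn. \citet{BR} adopt this model to bring robust gradient descent to phase retrieval, and they single out the resulting dependence on the number of iterations as a feature of the whole literature. \citet{DB} keep the model in their polynomial-time algorithm. \citet{GLZW} avoid fresh samples by a union bound over a grid, at the price of a sample larger than the ambient dimension.

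It is natural to suspect that a better algorithm would need only a few batches, with no other cost. We show that no such algorithm exists, and that the obstacle is computational.

\subsection{Our contributions}

We track three resources: the number of batches, the number of samples, and the number of queries, meaning evaluations of one loss and its gradient at one point. Any two can be small, but not all three (Table \ref{table}).

Our upper bound (Theorem \ref{thm:two}) shows that \emph{two} batches of dimension-free size achieve the error $O(\sigma\sqrt\eps)$ of robust gradient descent, for every smooth risk. The algorithm makes exponentially many queries.

Our main results show that this cost is unavoidable until the number of batches reaches the iteration complexity of the problem. This is $\Theta(\beta\Delta/\gamma^2)$ for non-convex risks (Theorem \ref{thm:nonconvex}), which is the number robust gradient descent uses. For strongly convex risks, the lower bound is the classical $\sqrt\kappa\log(R/\gamma)$ (Theorem \ref{thm:convex}).

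For a concrete case, take dimension $n$, effective rank $\log^2 n$ and learners with polynomially many queries. With $\lceil 8\beta\Delta/\gamma^2\rceil$ batches, polylogarithmically many samples suffice. If the number of batches is smaller by a universal constant factor, then $\Omega(n/\log^3 n)$ samples are necessary.

\begin{table}[t]\centering\small
\caption{Resources needed to reach gradient norm $\gamma\ge C\sigma\sqrt\eps$ on a smooth risk in dimension $n$, with noise of effective rank $r\geq 2$. Constants in the last two columns depend on $\beta,\Delta,\sigma,\eps$. The first two rows are the known methods, see Proposition \ref{prop:known}.}
\label{table}\medskip
\begin{tabular}{|l|c|c|c|}\hline
Method & Batches $B$ & Samples $M$ & Queries $Q$\\\hline\hline
Robust GD & $\lceil 8\beta\Delta/\gamma^2\rceil$ & $O(r\log r)$ & $O(r\log r)$\\\hline
Robust GD on a grid & $1$ & $O(n\log n)$ & $O(n\log n)$\\\hline
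Algorithm 1, \textbf{Thm.\ \ref{thm:two}} & $2$ & $O(r\log r)$ & $\exp(O(r\log r))$\\\hline
Any learner, \textbf{Thm.\ \ref{thm:nonconvex}} & $\le c\beta\Delta/\gamma^2$ & \multicolumn{2}{c|}{$M=\Omega(n/\log^3(nQ))$ \emph{or} $Q=\exp(\Omega(r))$}\\\hline
\end{tabular}
\end{table}

The lower bounds start from a hard function of optimisation theory, in which each gradient step uncovers one new direction. We write each direction as a combination of many secret \emph{keys}, and let the adversary swap a few of them for \emph{decoys}. The construction has to meet three requirements.
\begin{itemize}[leftmargin=*]
\item A batch must be accurate at every fixed point, yet useless at the learner's next iterate. Each sample therefore falls silent on a sparse random set of keys. The adversary picks decoys on which all the relevant samples happen to be silent.
\item The learner must be unable to find the decoys by testing keys one at a time. A sample therefore reveals the next direction only to a query holding many keys, and such a query almost certainly holds a decoy.
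\item Later batches, which the adversary cannot foresee, must not expose earlier decoys. Each sample therefore depends on few keys, so that the adversary can afford to repeat its decoys in every later batch.
\end{itemize}

\subsection{Notation and organisation of the paper}

We write $[k]=\{1,\dots,k\}$, $\norm{\cdot}$ for the Euclidean norm, $\opnorm{\cdot}$ for the operator norm and $\preceq$ for the semi-definite order. The first and second derivatives of a map $h$ along $\dd$ are $\partial_{\dd}h$ and $\partial^2_{\dd}h$. Positive universal constants are denoted $c,C$ and may change between lines.

Section \ref{sec:setting} defines the model and the hard problems. Section \ref{sec:main} states the theorems and Section \ref{sec:conclusion} concludes. Related work and all proofs are in the Supplementary Material.

\section{Setting and main ideas}\label{sec:setting}

\subsection{Learning from contaminated batches}

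A \emph{problem} consists of a random variable $z$ and continuously differentiable losses $f(\cdot\,;z)$ on $\R^n$. Its risk is $F(\x)=\E f(\x;z)$, and we assume $\nabla F(\x)=\E\nabla f(\x;z)$. The problem has \emph{noise level} $(\sigma,r)$, where $r\ge1$, if the covariance $\Sigma_{\x}$ of $\nabla f(\x;z)$ satisfies
\[
\opnorm{\Sigma_{\x}}\le\sigma^2,\qquad \mathrm{tr}(\Sigma_{\x})\le r\sigma^2\qquad\text{for every }\x.
\]
It is \emph{$(\beta,\Delta)$-smooth} if $\nabla F$ is $\beta$-Lipschitz and $F(\zero)-\inf F\le\Delta$. It is \emph{$(\alpha,\beta,R)$-strongly convex} if $\alpha I\preceq\nabla^2F\preceq\beta I$ and the minimiser satisfies $\norm{\x^*}\le R$. In the second case we put $\kappa=\beta/\alpha$ and $\Delta=\beta R^2/2$, so that the problem is also $(\beta,\Delta)$-smooth. For a contamination level $\eps\in(0,1/2)$, set
\[
K=2+\frac{\beta\Delta}{\sigma^2\eps}.
\]

A \emph{$(B,M,Q)$-learner} fixes batch sizes $m_1,\dots,m_B$ with sum $M$. For $b=1,\dots,B$, a batch of $m_b$ independent losses is drawn. An adversary, who knows the problem and all the losses drawn so far, replaces at most $\eps m_b$ of them by arbitrary differentiable functions. It does so before the next batch is drawn.

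The learner then makes at most $Q$ \emph{queries} and outputs a point $\hx$. A query names a point and any one of the $M$ received functions, and returns the value and the gradient. Queries may be randomised and adaptive, and may revisit the batches in any order. All other computation is free, and the learner knows the parameters of the class. Throughout, $B,M,Q\ge1$.

\subsection{Robust gradient descent}

Our upper bounds use the following facts about mean estimation.

\begin{proposition}[Theorems 1.3 and 1.4 in \citealp{DKP}]\label{prop:dkp}
There are universal constants $\eps_0\in(0,1/10)$, $C_0\ge1$ and a polynomial-time algorithm \texttt{MeanEstStab} with the following property. Let $\eps\le\eps_0$ and $m\ge C_0(r\log(2r)+\log(1/\delta))/\eps$. Draw $m$ i.i.d.\ vectors with mean $\boldsymbol\mu$, whose covariance has operator norm at most $\sigma^2$ and trace at most $r\sigma^2$. With probability at least $1-\delta$:
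\begin{enumerate}[label=(\roman*)]
\item on any $\eps$-corruption of the sample, \texttt{MeanEstStab} returns a vector within $C_0\sigma\sqrt\eps$ of $\boldsymbol\mu$;
\item there is $S\subseteq[m]$ with $|S|\ge m/2$ such that, for every set $O$ of at most $4\eps m$ indices, the average over $S\setminus O$ is within $C_0\sigma\sqrt\eps$ of $\boldsymbol\mu$.
\end{enumerate}
\end{proposition}

The cited theorems are phrased with the exact operator norm. To obtain this form, append an independent coordinate $\pm\sigma$ in the analysis, and apply them with a constant multiple of $\eps$.

Robust gradient descent starts at $\x_0=\zero$ and sets $\x_{t+1}=\x_t-\g_t/\beta$, where $\g_t$ is the \texttt{MeanEstStab} estimate of the gradient. After $T$ steps it returns the iterate with the smallest $\norm{\g_t}$. For comparison, we record the known analyses of \citet{PSBR} and \citet{GLZW}, adapted to stationary points.

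\begin{proposition}\label{prop:known}
Consider a $(\beta,\Delta)$-smooth problem with noise level $(\sigma,r)$. Let $\eps\le\eps_0$, $\gamma\ge12C_0\sigma\sqrt\eps$ and $T=\lceil8\beta\Delta/\gamma^2\rceil$. Robust gradient descent achieves $\norm{\nabla F(\hx)}\le\gamma$ with probability at least $1-\delta$ from either
\begin{enumerate}[label=(\roman*)]
\item $T$ batches of size $C(r\log(2r)+\log(T/\delta))/\eps$, one per step; or
\item one batch of size $C(n\log K+r\log(2r)+\log(1/\delta))/\eps$, with gradients evaluated on a grid.
\end{enumerate}
\end{proposition}

\subsection{From a chain to a learning problem}\label{sub:construction}

For $\y\in\R^T$, let $\y_{\le t}$ be $\y$ with the entries after the $t$'th set to zero. The next definition is a variant of the robust zero-chains of \citet{CDHS}.

\begin{definition}
Let $G\ge1\ge\theta>0$. A \emph{$(T,G,\theta)$-chain} is a twice continuously differentiable $W:\R^T\to\R$ with $W(\zero)=0$, $\norm{\nabla W}\le G$ and $\opnorm{\nabla^2W}\le G$, such that
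\[
W(\y_{\le t+1})=W(\y_{\le t})\qquad\text{whenever }1\le t<T\text{ and }|y_t|,|y_{t+1}|\le\theta.
\]
Its \emph{objective} is $H(\y)=\norm{\y}^2/2-W(\y)$. Its \emph{links} are $W_t(\y)=W(\y_{\le t+1})-W(\y_{\le t})$ for $0\le t<T$.
\end{definition}

The links sum to $W$. Given a chain and $\sigma,\eps,M,Q$, we build a problem whose risk imitates $H$. The parameters, in order of definition, are
\begin{gather*}
L=\frac{18G^2\sqrt T}{\theta},\qquad \zeta=\frac{\theta}{4L},\qquad J=\frac2{\zeta^2},\qquad q=\frac{18TG^2}{\sigma^2},\qquad N=\lceil100TqM\rceil,\\
D=\Bigl\lceil\max\Bigl\{\frac{16TG^2L^2}{\theta^2},\frac{3\log(200TNQ)}{\zeta}\Bigr\}\Bigr\rceil,\qquad
\nu=\Bigl\lceil\frac{100T^3q\log(100TQ)}{\eps\zeta}\Bigr\rceil,\qquad k=\nu D,\\
p=\frac{\theta^2}{(32JL)^2k^3},\qquad N_U=\lceil200TkJQp^{-N}\rceil,\qquad n_0=\lceil24\zeta^{-4}\log N_U\rceil.
\end{gather*}

\subsubsection{Keys}

Let $U$ be a set of $N_U$ unit vectors in $\R^{n_0}$ whose pairwise inner products are at most $\zeta^2/2$ in absolute value (Lemma \ref{lem:code}). Its elements are the \emph{keys}. The problem is indexed by a \emph{true key} $\vv_{s,i}\in U$ for each \emph{stage} $s\in[T]$ and \emph{position} $i\in[k]$.

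A point $\x\in\R^n$ has one block $\x_{s,i}\in\R^{n_0}$ for each pair $(s,i)$. Any coordinates beyond these $Tkn_0$ enter the losses only through $\norm{\x}^2$. Put
\[
\pi(\bxi)=\frac{\bxi}{\sqrt{1+\norm{\bxi}^2/L^2}},\qquad X_{s,i}=\pi(\sqrt k\,\x_{s,i}),\qquad y_s(\x)=\frac1k\sum_{i=1}^k\langle\vv_{s,i},X_{s,i}\rangle.
\]
We say that $\x$ \emph{holds} the key $\uu$ at $(s,i)$ if $|\langle\uu,X_{s,i}\rangle|\ge\theta/2$.

\subsubsection{Probes and losses}

A \emph{probe of level} $t\in\{0,\dots,T-1\}$ has two independent parts.

The first part consists of lists $I_1,\dots,I_T$, each made of $D$ independent uniform elements of $[k]$. They define an estimate $\hy(\x)$ of $\y(\x)$ that involves few keys:
\[
\widehat y_s(\x)=\frac1D\sum_{i\in I_s}\langle\vv_{s,i},X_{s,i}\rangle.
\]

The second part consists of \emph{flags}. Each triple $(s,i,\uu)$ with $s\in\{t,t+1\}\cap[T]$, $i\in[k]$ and $\uu\in U$ is flagged independently with probability $p$. Let $\eta_{s,i,\uu}$ be $-1$ if the triple is flagged and $p/(1-p)$ otherwise, so that it has mean zero. Fix a smooth $\psi:\R\to[0,1]$ that is $0$ on $[-\theta/4,\theta/4]$, is $1$ outside $(-\theta/2,\theta/2)$, and has $|\psi'|\le8/\theta$. The function of the probe is
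\begin{equation}\label{eq:probe}
h(\x)=W_t(\hy(\x))\,\Gamma(\x),\qquad \Gamma(\x)=\prod_{(s,i,\uu)}\bigl(1+\eta_{s,i,\uu}\,\psi(\langle\uu,X_{s,i}\rangle)\bigr).
\end{equation}
It depends only on the true keys of stages up to $t+1$.

A probe is \emph{silent} at $\x$ if $h(\x)=0$ and $\nabla h(\x)=\zero$. This happens in each of two cases, because one factor in (\ref{eq:probe}) vanishes together with its gradient:
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item $t\ge1$ and $|\widehat y_t(\x)|,|\widehat y_{t+1}(\x)|\le\theta$;
\item $\x$ holds $\uu$ at $(s,i)$ for some flagged triple $(s,i,\uu)$.
\end{enumerate}

A sample $z$ contains, independently for each level, a $\mathrm{Poisson}(q)$ number of independent probes. Its loss is
\[
f(\x;z)=\frac{\norm{\x}^2}2-\frac1q\sum_{\text{probes in }z}h(\x).
\]

\subsubsection{Properties of the construction}

The first two lemmas hold for every choice of true keys. The first says that the risk keeps the geometry of $H$, including its convexity.

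\begin{lemma}\label{lem:geometry}
The risk is $F(\x)=\norm{\x}^2/2-\E W(\hy(\x))$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item if $-\lambda_-I\preceq\nabla^2W\preceq\lambda_+I$ with $\lambda_\pm\ge0$, then $(1-\lambda_+-\theta)I\preceq\nabla^2F\preceq(1+\lambda_-+\theta)I$;
\item the map $\y(\cdot)$ is $1$-Lipschitz, and $\norm{\nabla H(\y(\x))}\le2\norm{\nabla F(\x)}+\theta$ for every $\x$;
\item if $\nabla F(\x)=\zero$, then $\norm{\x}\le\norm{\y(\x)}+2\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
The problem has noise level $(\sigma,2T\nu)$. If $K_0\ge\max\{2,T,G,1/\theta,1/(\sigma^2\eps)\}$, then
\[
2T\nu\le K_0^C\log(2Q),\qquad Tkn_0\le K_0^CM\log^3(2MQ).
\]
\end{lemma}

The third lemma is the core of the paper. For every chain, the learner advances by at most one stage per batch.

\begin{lemma}\label{lem:onestep}
Let $B<T$. For every $(B,M,Q)$-learner there are true keys and an adversary such that, with probability at least $9/10$, the output satisfies $|y_s(\hx)|\le\theta$ for all $s>B$.
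\end{lemma}

\section{Main results}\label{sec:main}

We begin with the upper bound. Algorithm 1 uses the first batch to list every point that mini-batch gradient descent could reach, and the second batch to choose among them. Some sequence of mini-batches avoids all the outliers. Its iterates are determined by few clean samples, so they cannot overfit the rest of the first batch.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1:} Robust gradient descent from two batches
\smallskip\hrule\smallskip
\textbf{Inputs:} two batches of size $m$, the contamination level $\eps$, integers $T$ and $\ell$.

\textbf{Output:} $\hx\in\R^n$.

1. Let $f_1,\dots,f_m$ be the first batch and $\mathcal L_0=\{\zero\}$. For $t=0,\dots,T-2$, set
\[
\mathcal L_{t+1}=\Bigl\{\x-\frac1{\beta\ell}\sum_{a=1}^\ell\nabla f_{j_a}(\x)\ :\ \x\in\mathcal L_t,\ (j_1,\dots,j_\ell)\in[m]^\ell\Bigr\}.
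\]
2. For each $\x\in\mathcal L_0\cup\dots\cup\mathcal L_{T-1}$, run \texttt{MeanEstStab} on the gradients of the second batch at $\x$.

3. Return a point whose estimate has the smallest norm.
\smallskip\hrule
\end{minipage}

\begin{theorem}[Two batches suffice]\label{thm:two}
Consider a $(\beta,\Delta)$-smooth problem with noise level $(\sigma,r)$, in any dimension. Let $\eps\le\eps_0$, $T=\lceil K\rceil$, $\ell=\lceil r/\eps^2\rceil$ and $m\ge C(\ell T\log(2m)+\log(1/\delta))/\eps$. Algorithm 1 makes at most $2m^{\ell T+1}$ queries and, with probability at least $1-\delta$,
\[
\norm{\nabla F(\hx)}\le C\sigma\sqrt\eps.
\]
For a strongly convex problem it follows that $\norm{\hx-\x^*}\le C\sigma\sqrt\eps/\alpha$.
\end{theorem}

The lower bounds concern learners that satisfy, for a large enough universal constant $C$,
\begin{equation}\label{eq:efficient}
\log(2Q)\le\frac{r}{K^C}\qquad\text{and}\qquad M\log^3(2MQ)\le\frac{n}{K^C}.
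\end{equation}

\begin{theorem}[Non-convex risks]\label{thm:nonconvex}
Let $\gamma\ge\sigma\sqrt\eps$. Suppose that (\ref{eq:efficient}) holds and that
\[
B\le c\,\frac{\beta\Delta}{\gamma^2}
\]
for a small enough universal constant $c$. For every $(B,M,Q)$-learner there are a $(\beta,\Delta)$-smooth problem on $\R^n$ with noise level $(\sigma,r)$ and an adversary such that $\norm{\nabla F(\hx)}>\gamma$ with probability at least $9/10$.
\end{theorem}

\begin{remark}[Tightness]
Let $\eps\le\eps_0$ and $\gamma\ge C\sigma\sqrt\eps$. By Proposition \ref{prop:known}(i), the bound on $B$ is optimal up to a universal constant. For fixed $K$ and $\eps$, Theorem \ref{thm:two} shows that the bound on $\log Q$ is optimal up to a factor $\log r$. Proposition \ref{prop:known}(ii) shows that the bound on $M$ is optimal up to factors polylogarithmic in $n$ and $Q$. We have not optimised the powers of $K$.
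\end{remark}

\begin{theorem}[Strongly convex risks]\label{thm:convex}
Let $\kappa\ge2$ and $\sigma\sqrt\eps/\alpha\le\gamma\le R/8$. Suppose that (\ref{eq:efficient}) holds and that
\[
B\le\frac{\sqrt\kappa}4\log\frac R{8\gamma}.
\]
For every $(B,M,Q)$-learner there are an $(\alpha,\beta,R)$-strongly convex problem on $\R^n$ with noise level $(\sigma,r)$ and an adversary such that $\norm{\hx-\x^*}>\gamma$ with probability at least $9/10$.
\end{theorem}

\begin{remark}[Well-conditioned risks]
With $B$ batches, the last iterate of robust gradient descent has error $e^{-B/\kappa}R+O(\sigma\sqrt\eps/\alpha)$, by the contraction argument of \citet{PSBR}. For constant $\kappa$, its logarithmic number of batches is therefore optimal. This is the regime of the local analysis of \citet{BR}. Our bounds concern the general assumptions of the method. They do not apply to Gaussian phase retrieval itself, where order $n$ samples are needed in any case.
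\end{remark}

\begin{remark}[Splitting one data set]
Against an adversary that only perturbs the sampling distribution, one data set can be cut into independent batches and Proposition \ref{prop:known}(i) applies. The case $B=1$ of our lower bounds shows that, under (\ref{eq:efficient}), no splitting, subsampling or added noise achieves the same against an adversary that inspects the data set. Our adversary never needs to see the learner's queries or random bits.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the standard assumptions of robust gradient descent, two contaminated batches contain enough information to reach error $O(\sigma\sqrt\eps)$ at a dimension-free sample size. Extracting it with a subexponential number of queries takes as many batches as optimisation takes iterations. The fresh samples of robust gradient descent are therefore necessary for efficiency.

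Two questions remain open. Our hard risks are smooth and can be strongly convex, but the individual losses are non-convex and have large curvature. Fewer batches may suffice when every loss is convex or $\beta$-smooth. Our lower bounds are also stated in the first-order oracle model, and an analogue for losses given by explicit formulas would need a complexity assumption.

\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Related work}

\textbf{Robust stochastic optimisation} from a single contaminated sample is studied by \citet{Sever} for stationary points, by \citet{Li} for second-order stationary points, and by \citet{GLZW} for convex risks. Their sample sizes are at least linear in the dimension. The lower bound of \citet{GLZW} uses noise whose trace grows with the dimension, so it does not address our question.

\textbf{Adaptive and oblivious adversaries} are compared by \citet{BLMT}. \citet{CHLLN} separate their sample complexities in mean testing, and \citet{LBK} separate them in distribution learning. \citet{BV} prove them equivalent, with efficiency preserved, up to a sample overhead polynomial in the original sample size and the description length of a sample. Our losses have descriptions longer than $M$, so there is no conflict. Our separation is of a different kind, since two batches make the problem statistically easy and it remains hard for efficient learners. In adaptive data analysis without contamination, the number of rounds a sample can support grows with its size \citep{DFHPRR,HU}. In Lemma \ref{lem:onestep} a batch supports one round, whatever its size below the dimension threshold.

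\textbf{Techniques.} Our two chains adapt the hard functions of \citet{Nesterov} and \citet{CDHS}. The flat region of the convex chain follows \citet{WS}, and the map $\pi$ is from \citet{CDHS}. \citet{ACDFSW} use noise to slow progress along a chain by a polynomial factor. Directions that an entire sample misses by chance appear in the counterexamples to uniform convergence of \citet{SSSS} and \citet{Feldman}. The random lists in a probe resemble the sample-then-lock construction of \citet{CFPRS}. Algorithm 1 combines sample compression \citep{LW}, Maurey's sampling argument, and selection from a list with separate data \citep{CSV}. What is new is the use of these devices to keep every batch blocked even after later batches arrive.

\section{Missing proofs from Section \ref{sec:setting}}

\subsection{Proof of Proposition \ref{prop:known}}

\begin{proof}
By smoothness, $F(\x-\g/\beta)\le F(\x)-\norm{\nabla F(\x)}^2/(2\beta)+\norm{\g-\nabla F(\x)}^2/(2\beta)$. Hence, if the first $t$ gradient errors are at most $\tau$,
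\begin{equation}\label{eq:descent}
\sum_{j<t}\norm{\nabla F(\x_j)}^2\le2\beta\Delta+t\tau^2.
\end{equation}
If this holds for $t=T$, the output has gradient norm at most $\sqrt{2\beta\Delta/T}+3\tau$. For $\tau=2C_0\sigma\sqrt\eps$, this is at most $\gamma$.

In case (i), each iterate is independent of the clean batch used at it. Proposition \ref{prop:dkp} and a union bound control the errors.

In case (ii), estimate the gradient at the nearest point of the grid with spacing $\tau/(\beta\sqrt n)$. Rounding changes the true gradient by at most $\tau/2$. As long as the errors are at most $\tau$, (\ref{eq:descent}) and Cauchy--Schwarz keep the iterates and their roundings in the ball of radius $CK\tau/\beta$. By a volume bound, this ball contains at most $(CK)^n$ grid points. Apply Proposition \ref{prop:dkp} at all of them and induct on $t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:geometry}}

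\begin{proof}
The factor $\Gamma(\x)$ has mean one and is independent of the lists, and the links sum to $W$. This gives the formula for $F$. There are finitely many possible probes, so derivatives commute with expectations.

\medskip\noindent\textbf{Part (a):} By the chain rule,
\[
\partial_{\dd}^2F=\norm{\dd}^2-\E\bigl[(\partial_{\dd}\hy)^\top\nabla^2W(\hy)\,\partial_{\dd}\hy\bigr]-\E\langle\nabla W(\hy),\partial^2_{\dd}\hy\rangle.
\]
By Lemma \ref{lem:lists}, the first expectation lies in $[-\lambda_-\norm{\dd}^2,\lambda_+\norm{\dd}^2]$. The second has absolute value at most $6G\norm{\dd}^2/L\le\theta\norm{\dd}^2$.

\medskip\noindent\textbf{Part (b):} Since $\y=\E\hy$, Lemma \ref{lem:lists} and Jensen's inequality show that $\y$ is $1$-Lipschitz. Let $F^\circ(\x)=\norm{\x}^2/2-W(\y(\x))$. Then $\partial_{\dd}(F^\circ-F)=\E\langle\nabla W(\hy)-\nabla W(\y),\partial_{\dd}\hy\rangle$. By Cauchy--Schwarz and Lemma \ref{lem:lists},
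\begin{equation}\label{eq:close}
\norm{\nabla F^\circ(\x)-\nabla F(\x)}\le GL\sqrt{T/D}\le\theta/4.
\end{equation}
Fix $\x$ and put $\g=\nabla W(\y(\x))$. For a block $(s,i)$, write $\bxi=\sqrt k\,\x_{s,i}$, $\vv=\vv_{s,i}$ and
\[
\e_{s,i}=\sqrt k\,\nabla_{\x_{s,i}}F^\circ(\x)=\bxi-g_s\,\pi'(\bxi)\vv,
\]
where $\pi'$ is the Jacobian. Lemma \ref{lem:pi} gives $\norm{\bxi}\le\norm{\e_{s,i}}+G$, and then
\[
\norm{\bxi-g_s\vv}\le\norm{\e_{s,i}}+\frac{6G}L(\norm{\e_{s,i}}+G)\le2\norm{\e_{s,i}}+\frac{6G^2}L.
\]
The map $\pi$ is $1$-Lipschitz and $\norm{\pi(g_s\vv)-g_s\vv}\le3G^2/L$. Therefore $|\langle\vv,\pi(\bxi)\rangle-g_s|\le2\norm{\e_{s,i}}+9G^2/L$. Average over $i$, take the Euclidean norm over $s$, and use $k^{-1}\sum_{s,i}\norm{\e_{s,i}}^2\le\norm{\nabla F^\circ(\x)}^2$:
\[
\norm{\nabla H(\y(\x))}=\norm{\y(\x)-\g}\le2\norm{\nabla F^\circ(\x)}+\frac{9G^2\sqrt T}{L}=2\norm{\nabla F^\circ(\x)}+\frac\theta2.
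\]
Together with (\ref{eq:close}), this proves (b).

\medskip\noindent\textbf{Part (c):} We have $\x=\nabla F^\circ(\x)+\sum_sg_s\nabla y_s(\x)$, and $\y$ is $1$-Lipschitz. Hence $\norm{\x}\le\norm{\nabla F^\circ(\x)}+\norm{\g}$. At a stationary point of $F$, the first term is at most $\theta/4$, and the second is at most $\norm{\y(\x)}+\theta$ by (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
For a probe of level $t$, we have $\nabla h=\Gamma\,\nabla(W_t\circ\hy)+W_t(\hy)\nabla\Gamma$. Also $\norm{\nabla W_t}\le2G$ and $|W_t(\hy)|\le G|\widehat y_{t+1}|\le GL$. The lists and flags are independent, so Lemmas \ref{lem:lists} and \ref{lem:flags} give, for any unit vector $\dd$,
\[
\E(\partial_{\dd}h)^2\le16G^2+2G^2=18G^2,\qquad \E\norm{\nabla h}^2\le32G^2T\nu+2G^2\le36G^2T\nu.
\]
The covariance of a compound Poisson sum gives $\Sigma_{\x}=q^{-1}\sum_{t=0}^{T-1}\E[\nabla h\nabla h^\top]$. Thus $\opnorm{\Sigma_{\x}}\le18TG^2/q=\sigma^2$ and $\mathrm{tr}(\Sigma_{\x})\le2T\nu\sigma^2$.

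For the sizes, each of $L$, $1/\zeta$, $J$, $q$ and $q/\eps$ is at most $K_0^C$. So $N\le K_0^CM$, $\nu\le K_0^C\log(2Q)$ and $D\le K_0^C\log(2MQ)$. It follows that $\log(1/p)\le K_0^C\log(2MQ)$ and $n_0\le K_0^CM\log(2MQ)$. Both claims follow, since $k=\nu D$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:onestep}}

\begin{proof}
Draw the true keys independently and uniformly from $U$. It suffices to prove the claim on average over this draw. Call a probe of level $t$ in batch $b$ \emph{open} if $t<b$ and \emph{sealed} if $t\ge b$. We show that the sealed probes are silent at every query.

\medskip\noindent\textbf{The adversary:} For $s\le B$, call a key $\uu$ \emph{lucky} at $(s,i)$ if every sealed probe of level $s-1$ or $s$ has flagged $(s,i,\uu)$. All these probes lie in the first $s$ batches.

On seeing batch $s$, the adversary picks for each $i$ a uniformly random lucky key $\uu_{s,i}$, or a uniformly random key if none is lucky. It also picks a set $\Phi_s\subseteq[k]$ that contains each position independently with probability $\varphi=\log(100TQ)/(\zeta k)$. Here $\varphi\le1$ because $k\ge D$. Define
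\[
\tv_{s,i}=\uu_{s,i}\ \text{ for }i\in\Phi_s,\qquad \tv_{s,i}=\vv_{s,i}\ \text{ for }i\notin\Phi_s.
\]
The keys of the first kind are the decoys. In each batch $b$, the adversary rewrites every open probe with $\tv$ in place of $\vv$, and leaves the sealed probes as they are. This needs no knowledge of the future, because an open probe in batch $b$ involves only stages up to $b$. If rewriting would change more than $\eps m_b$ samples, the adversary leaves the batch untouched.

The following three events each have probability at most $1/100$.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item There are more than $N$ probes in total. Their expected number is $TqM$, so Markov's inequality applies.
\item There are at most $N$ probes, but some $(s,i)$ has no lucky key. Given such probe counts, the keys are lucky at $(s,i)$ independently, each with probability at least $p^N$. The event has probability at most $Tk\exp(-p^NN_U)\le1/100$.
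\item Rewriting would exceed the budget in some batch. A sample changes only if one of its probes has a list $I_s$ that meets $\Phi_s$. This has probability at most $Tq\cdot TD\varphi\le\eps/(100T)$, by the choice of $\nu$. Apply Markov's inequality to each of the $B<T$ batches.
\end{enumerate}

\medskip\noindent\textbf{What the open probes reveal:} Let $\mathcal V$ consist of the number of probes of each level in each sample, the lists and flags of the open probes, the keys $\tv_{s,i}$ for $s\le B$, and the learner's random bits. Call $(s,i)$ \emph{hidden} if $s>B$ or $i\in\Phi_s$.

Condition on the probe counts. The key $\uu_{s,i}$ is a function of the sealed flags at $(s,i)$ and of private randomness. These flags are independent across pairs $(s,i)$, and their law is invariant under permutations of $U$. So the $\uu_{s,i}$ are independent and uniform on $U$. They are also independent of the true keys, the sets $\Phi_s$, all the lists and the open flags.

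Consequently, whatever the sets $\Phi_s$ are, the keys $\tv_{s,i}$ and the true keys at hidden pairs are all independent and uniform. Given $\mathcal V$, the sets $\Phi_s$ and the sealed lists therefore keep their original laws. Given also the $\Phi_s$, the true keys at hidden pairs are uniform.

\medskip\noindent\textbf{The ideal run:} Run the learner on the losses obtained by rewriting every open probe and deleting every sealed probe. The query points and the output of this run are functions of $\mathcal V$. For such a point $\x$, let
\[
S_s(\x)=\{i:\x\text{ holds }\tv_{s,i}\text{ at }(s,i)\}\ \text{ for }s\le B,\qquad S_s(\x)=\emptyset\ \text{ for }s>B.
\]
These sets are also functions of $\mathcal V$. Conditioning on $\mathcal V$ shows that three more events each have probability at most $1/100$.
\begin{enumerate}[label=(E\arabic*),start=4,leftmargin=3em]
\item A query point or the output holds the true key at a hidden pair. A point holds at most $J$ keys at each pair (Lemma \ref{lem:code}), so the probability is at most $(Q+1)TkJ/N_U$.
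\item For some query point and stage, $|S_s(\x)|>\zeta k$ and $S_s(\x)\cap\Phi_s=\emptyset$. The probability is at most $QTe^{-\varphi\zeta k}$.
\item There are at most $N$ probes, and for some query point, some sealed probe of level $t$ and some $s\in\{t,t+1\}$ with $|S_s(\x)|\le\zeta k$, more than $2\zeta D$ entries of $I_s$ lie in $S_s(\x)$. By Chernoff's bound, the probability is at most $2QNe^{-\zeta D/3}$.
\end{enumerate}

\medskip\noindent\textbf{The two runs agree:} With probability at least $0.94$, none of (E1)--(E6) occurs. Assume this, and fix a query point $\x$ of the ideal run and a sealed probe. Its level $t$ is at least $1$.

Suppose that $|S_s(\x)|>\zeta k$ for some $s\in\{t,t+1\}$. Since (E5) fails, $\x$ holds a decoy at some $(s,i)$. Since (E1) and (E2) fail, the decoy is lucky, so the probe has flagged it. The probe is silent by (S2).

Otherwise, consider either $s\in\{t,t+1\}$. Since (E4) fails, every position at which $\x$ holds the true key $\vv_{s,i}$ belongs to $S_s(\x)$. Since (E1) and (E6) fail, at most $2\zeta D$ entries of $I_s$ are such positions. Hence $|\widehat y_s(\x)|\le\theta/2+2\zeta L=\theta$, and the probe is silent by (S1).

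Since (E3) fails, the received losses differ from the ideal ones only by the sealed probes. By induction on the queries, the real run receives the same answers as the ideal run and has the same output. Finally, since (E4) fails, this output holds no true key of a stage $s>B$. So $|y_s(\hx)|\le\theta/2$ for these stages.
\end{proof}

\section{Missing proofs from Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Each listed point is named by an index sequence $\boldsymbol j\in[m]^{t\ell}$ with $t<T$. There are at most $m^{\ell T}$ such sequences, and $2m$ queries per point suffice. Put $\delta'=\delta/(4m^{\ell T})$ and $\tau=(C_0+1)\sigma\sqrt\eps$.

\medskip\noindent\textbf{The list contains a good point:} Let $\x^\circ(\boldsymbol j)$ be the point that $\boldsymbol j$ would name if the first batch were uncorrupted. Call $\boldsymbol j$ \emph{extendable} if, for every set $O$ of at most $\eps m$ indices, there are $\ell$ indices outside $O$, with repetitions allowed, whose clean gradients at $\x^\circ(\boldsymbol j)$ have an average within $\tau$ of $\nabla F(\x^\circ(\boldsymbol j))$.

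Fix $\boldsymbol j$ and condition on the samples it uses. The other $m'\ge m-\ell T\ge m/2$ clean gradients at $\x^\circ(\boldsymbol j)$ are i.i.d. With probability at least $1-\delta'$ they contain a set $S$ as in Proposition \ref{prop:dkp}(ii). By Markov's inequality, each is farther than $\sigma\sqrt{r/\eps}$ from its mean with probability at most $\eps$. By Chernoff's bound, at most $2\eps m'$ of them are this far, except with probability $e^{-\eps m'/3}\le\delta'$.

Remove the far indices and $O$ from $S$, which removes at most $4\eps m'$ indices. The remaining gradients have an average within $C_0\sigma\sqrt\eps$ of the mean. The average of $\ell$ independent uniform draws from them deviates from their average by at most $\sigma^2r/(\eps\ell)\le\sigma^2\eps$ in mean square. Some draw therefore has total error at most $\tau$, and $\boldsymbol j$ is extendable.

By a union bound, all sequences are extendable with probability at least $1-\delta/2$. On this event, let $O$ be the set of corrupted indices and extend the empty sequence $T$ times. No corrupted index is used, so the resulting points $\x_0,\dots,\x_{T-1}$ are in the algorithm's list. By (\ref{eq:descent}), one of them has squared gradient norm at most $2\beta\Delta/T+\tau^2\le2\sigma^2\eps+\tau^2$.

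\medskip\noindent\textbf{The second batch finds one:} The list is independent of the clean second batch. By Proposition \ref{prop:dkp}(i) and a union bound, all the estimates in Step 2 have error at most $C_0\sigma\sqrt\eps$, with probability at least $1-\delta/2$. The gradient norm of the output then exceeds the smallest one in the list by at most $2C_0\sigma\sqrt\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonconvex}}

In both lower bounds we build the problem of Subsection \ref{sub:construction} with a noise parameter $\sigma_0$ in place of $\sigma$, and then replace each loss $f(\x)$ by $af(\x/l)$. This multiplies values by $a$, gradients by $a/l$ and Hessians by $a/l^2$. Taking $\sigma_0=\sigma l/a$ gives the required noise. A learner for the rescaled problem is, after a change of variables, a learner for the original one.

\begin{proof}
Fix smooth non-decreasing functions $\Psi:\R\to[0,1]$ and $P:\R\to[0,8]$ with bounded first and second derivatives. Choose them so that $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $P'\ge2$ on $[-1,1]$. Let $T=B+1$, $\theta=1/2$ and
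\[
W(\y)=P(y_1)-P(0)+\sum_{t=2}^T\Psi(y_{t-1})P(y_t).
\]
If $|y_t|,|y_{t+1}|\le1/2$, all terms involving $y_{t+1}$ vanish. The Hessian is tridiagonal with bounded entries. So $W$ is a $(T,C\sqrt T,1/2)$-chain with $\opnorm{\nabla^2W}\le C$ and $W\le8T$. By Lemma \ref{lem:geometry}, the unscaled problem is $(\beta_0,8T)$-smooth for a universal constant $\beta_0$.

By Lemma \ref{lem:onestep}, with probability at least $9/10$ the vector $\y=\y(\hx)$ has $y_T\le1/2$. Let $t$ be the first index with $y_t<1$. Since $\Psi'\ge0$ and $P\ge0$,
\[
\frac{\partial H}{\partial y_t}(\y)\le y_t-P'(y_t)\le-1.
\]
The last inequality uses $P'\ge2$ if $y_t\in[-1,1)$, and $P'\ge0$ if $y_t<-1$. Lemma \ref{lem:geometry}(b) now gives $\norm{\nabla F(\hx)}\ge1/4$.

Rescale with $a/l=8\gamma$ and $a/l^2=\beta/\beta_0$. The gradient norm of the output becomes at least $2\gamma$, and the smoothness becomes $\beta$. The gap becomes at most $8Ta=512\beta_0T\gamma^2/\beta$. This is at most $\Delta$ when $c\le1/(1024\beta_0)$, since $T\le2B$.

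Finally, $1\le B\le c\beta\Delta/\gamma^2$ and $\gamma\ge\sigma\sqrt\eps$ imply $T\le K$ and $1/(\sigma_0^2\eps)=64\gamma^2/(\sigma^2\eps)\le K$. Lemma \ref{lem:noise} applies with $K_0=CK$. By (\ref{eq:efficient}), the problem fits in $\R^n$ and has noise level $(\sigma,r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

\begin{proof}
\textbf{Parameters:} The assumptions on $\gamma$ give $\kappa\le K$ and $R/\gamma\le K$. Put
\[
\mu=\frac3{2\kappa}\le\frac34,\qquad \rho=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad R_0=\Bigl(\sum_{t\ge1}\rho^{2t}\Bigr)^{1/2}.
\]
Then $R_0\ge\rho\ge1/14$ and $2/\sqrt\kappa\le\log(1/\rho)\le4/\sqrt\kappa$. Hence $\rho^B\ge8\gamma/R\ge1/K$.

Let $\theta=c_1K^{-3}$, and let $T$ be the least integer with $\rho^T\le\theta$. For a small enough universal constant $c_1$, we have $T\le\sqrt K\log(1/\theta)$ and
\begin{equation}\label{eq:small}
\theta\le\frac\mu{10},\qquad\theta\le\frac{\rho^B}2,\qquad \omega:=\frac{3\theta\sqrt T}{\mu}\le\frac{\rho^BR_0}{10}.
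\end{equation}
In particular, $T>B$.

\medskip\noindent\textbf{The chain:} Let $w$ be an even function with $w(0)=0$ and a continuous second derivative taking values in $[0,1]$. Choose $w''=0$ on $[0,2\theta]\cup[3,\infty)$ and $w''=1$ on $[3\theta,2]$. Then $w=0$ on $[-2\theta,2\theta]$, $|w'|\le3$, and $|w'(u)-u|\le3\theta$ on $[0,2]$. Define
\[
W(\y)=\frac{1-\mu}4\Bigl(w(1+y_1)-w(1)+\sum_{t=1}^{T-1}w(y_t+y_{t+1})\Bigr).
\]
This is a $(T,C\sqrt T,\theta)$-chain with $0\preceq\nabla^2W\preceq(1-\mu)I$, so $H$ is $\mu$-strongly convex. Lemma \ref{lem:geometry}(a) gives $(\mu-\theta)I\preceq\nabla^2F\preceq(1+\theta)I$, and $(1+\theta)/(\mu-\theta)\le\kappa$ by (\ref{eq:small}).

\medskip\noindent\textbf{The minimiser:} Let $y_t^\circ=\rho^t$. The choice of $\rho$ gives $\rho^t=\frac{1-\mu}4(\rho^{t-1}+2\rho^t+\rho^{t+1})$. So every entry of $\nabla H(\y^\circ)$ is at most $2\theta$ in absolute value, where the last entry also uses $\rho^T\le\theta$.

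Lemma \ref{lem:geometry}(b) gives $\norm{\nabla H(\y(\x^*))}\le\theta$. By strong convexity of $H$, we obtain $\norm{\y(\x^*)-\y^\circ}\le\omega$. Lemma \ref{lem:geometry}(c) then yields $\norm{\x^*}\le R_0+\omega+2\theta\le2R_0$.

\medskip\noindent\textbf{The error:} By Lemma \ref{lem:onestep}, with probability at least $9/10$ we have $|y_s(\hx)|\le\theta$ for all $s>B$. Since $\y(\cdot)$ is $1$-Lipschitz, (\ref{eq:small}) gives
\[
\norm{\hx-\x^*}\ge\norm{\y(\hx)-\y^\circ}-\omega\ge R_0\sqrt{\rho^{2B}-\rho^{2T}}-\theta\sqrt T-\omega\ge\frac{\rho^BR_0}2.
\]
Rescale with $l=R/(2R_0)$ and $a/l^2=\beta/(1+\theta)$. The problem becomes $(\alpha,\beta,R)$-strongly convex, and the error becomes at least $R\rho^B/4\ge2\gamma$.

Finally, $\sigma_0=\sigma l/a\ge\sigma/(7\beta R)$, so $1/(\sigma_0^2\eps)\le98K$. Lemma \ref{lem:noise} applies with $K_0=CK^3$. By (\ref{eq:efficient}), the problem fits in $\R^n$ and has noise level $(\sigma,r)$.
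\end{proof}

\section{Technical Lemmas}

\subsection{The map $\pi$ and the set of keys}

\begin{lemma}\label{lem:pi}
The map $\pi$ is $1$-Lipschitz and has a symmetric Jacobian $\pi'$. Moreover, $\norm{\pi}\le L$ and
\[
\norm{\partial_{\dd}^2\pi}\le\frac{6\norm{\dd}^2}L,\qquad\opnorm{\pi'(\bxi)-I}\le\frac{6\norm{\bxi}}L,\qquad\norm{\pi(\bxi)-\bxi}\le\frac{3\norm{\bxi}^2}L.
\]
\end{lemma}

\begin{proof}
By scaling, take $L=1$. Put $\lambda=(1+\norm{\bxi}^2)^{-1/2}$, so that $\lambda\le1$ and $\lambda\norm{\bxi}\le1$. The Jacobian $\lambda I-\lambda^3\bxi\bxi^\top$ has eigenvalues $\lambda$ and $\lambda^3$. Differentiating again,
\[
\partial_{\dd}^2\pi=-2\lambda^3\langle\bxi,\dd\rangle\dd-\lambda^3\norm{\dd}^2\bxi+3\lambda^5\langle\bxi,\dd\rangle^2\bxi,
\]
which has norm at most $6\norm{\dd}^2$. Thus $\langle\uu,\pi\rangle$ has a $6$-Lipschitz gradient for every unit vector $\uu$. The last two bounds follow from $\pi(\zero)=\zero$ and $\pi'(\zero)=I$.
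\end{proof}

\begin{lemma}\label{lem:code}
The set $U$ exists. If $\norm{X}\le L$, then at most $J$ keys satisfy $|\langle\uu,X\rangle|>\theta/4$.
\end{lemma}

\begin{proof}
Draw $N_U$ vectors uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$. By Hoeffding's inequality, a pair has inner product above $\zeta^2/2$ in absolute value with probability at most $2e^{-n_0\zeta^4/8}\le2N_U^{-3}$. A union bound proves existence.

Suppose that $j\ge1$ keys satisfy $|\langle\uu,X\rangle|>\theta/4=\zeta L$. Sum them with the appropriate signs and apply Cauchy--Schwarz. This gives $j\zeta<\sqrt{j+j^2\zeta^2/2}$, so $j<2/\zeta^2=J$.
\end{proof}

\subsection{Moments of a probe}

\begin{lemma}\label{lem:lists}
For every $\x$ and $\dd$, we have $\E\hy=\y$ and
\[
\E\norm{\hy-\y}^2\le\frac{TL^2}D,\quad\ \E\norm{\partial_{\dd}\hy}^2\le\norm{\dd}^2,\quad\ \E\norm{\partial^2_{\dd}\hy}\le\frac{6\norm{\dd}^2}L,\quad\ \sum_{s=1}^T\E\norm{\nabla\widehat y_s}^2\le2T\nu.
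\]
\end{lemma}

\begin{proof}
The entry $\widehat y_s$ is an average of $D$ independent copies of $Y=\langle\vv_{s,i},X_{s,i}\rangle$, where $i$ is uniform on $[k]$. By Lemma \ref{lem:pi},
\[
|Y|\le L,\qquad(\partial_{\dd}Y)^2\le k\norm{\dd_{s,i}}^2,\qquad|\partial^2_{\dd}Y|\le6k\norm{\dd_{s,i}}^2/L.
\]
Since $\sum_s\E[k\norm{\dd_{s,i}}^2]\le\norm{\dd}^2$, the first three bounds follow. The second bound implies $\norm{\nabla y_s}\le1$. Hence $\E\norm{\nabla\widehat y_s}^2\le\norm{\nabla y_s}^2+\E\norm{\nabla Y}^2/D\le1+k/D\le2\nu$.
\end{proof}

\begin{lemma}\label{lem:flags}
For every $\x$, we have $\E\Gamma(\x)=1$, $\E\Gamma(\x)^2\le2$ and $\E\norm{\nabla\Gamma(\x)}^2\le L^{-2}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:code}, all but at most $2kJ$ factors of $\Gamma$ have $\psi=\psi'=0$ at $\x$, and these can be ignored. The variables $\eta_{s,i,\uu}$ are independent, with mean zero and variance $p/(1-p)\le2p$. So any product of distinct factors has mean one and second moment at most $(1+2p)^{2kJ}\le2$.

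The gradient of $\psi(\langle\uu,X_{s,i}\rangle)$ has norm at most $8\sqrt k/\theta$. By the product rule, independence and Minkowski's inequality,
\[
\bigl(\E\norm{\nabla\Gamma(\x)}^2\bigr)^{1/2}\le2kJ\cdot\sqrt{2p}\cdot\frac{8\sqrt k}\theta\cdot\sqrt2=\frac{32Jk^{3/2}\sqrt p}{\theta}=\frac1L.\qedhere
\]
\end{proof}

\end{document}
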